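# Minimax Rates for Varying-Scale Generalized Linear Models Under Rough Design

Claude

*Autonomous unpublished manuscript*

**Summary**

In a varying-scale generalized linear model, each of $k$ linear indices is multiplied by an unknown function of $d$ auxiliary variables. We ask how well the regression parameters can be estimated when these functions have Hölder smoothness $s$. The covariates are bounded and nondegenerate, and the auxiliary variables have a density bounded above and below. The indices have a bounded conditional density that is bounded below and $\alpha$-Hölder near the origin. The design need not be smooth in the auxiliary variables.

We show that uniform root-$n$ estimation is possible if and only if $s\ge d/2$. Below this threshold, and for $k\le 6$, the minimax rate is $n^{-(\alpha+1+ks/d)/(2\alpha+2+k)}$ up to a factor $n^{o(1)}$. With one scale function the rate is therefore faster than $n^{-1/3}$ in every dimension. The formula can fail at $k=7$. For $s\le1$ and responses with infinite support we determine the minimax exponent for every $k$. It passes through infinitely many phases as $k$ grows, and it is attained using groups of neighboring observations whose indices are nearly linearly dependent.

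**Some Key Words:** Curse of dimensionality; Heteroscedasticity; Maximum score; Minimax lower bound; Semiparametric regression; Varying-coefficient model.

**Running Title:** Minimax Rates for Varying-Scale Models

## 1 INTRODUCTION

Varying coefficient models (Hastie and Tibshirani, 1993) allow every regression coefficient to change with auxiliary variables $z$. Xie, Simpson and Carroll (2008) proposed a more parsimonious form of heterogeneity, in which a block of coefficients changes through one common factor:

$$E(y\mid t,x,v,z)=\mu\{w(z)(t+x^T\beta)+v^T\delta\}. \tag{1}$$

Here $\mu$ is known, $w$ is unknown, and the coefficient of $t$ is set to one for identifiability. For scalar $z$ and a scale function with three derivatives, they obtained efficient root-$n$ estimators of $(\beta,\delta)$. They closed with two further directions: several levels of scaling, and multivariate $z$. For the latter they suggested additive or single-index restrictions, to avoid the curse of dimensionality. This leaves open how severe that curse really is for the regression parameters.

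Two lines of work suggest different answers. For heteroscedastic binary responses, the maximum score estimator of Manski (1985) converges at rate $n^{-1/3}$ in any fixed dimension (Kim and Pollard, 1990). Smoothness along the index improves this rate (Horowitz, 1992, 1993); see also Chen and Khan (2003) and Chen, Gao and Wen (2025). These rates do not involve the ratio of smoothness to dimension. In contrast, the minimax exponents of many semiparametric functionals tend to zero with that ratio (Robins et al., 2009; Aronow and Lopatto, 2026).

We treat both directions at once, in the model

$$E(y\mid t,x,v,z)=\mu\{w(z)^T\eta+v^T\delta\},\qquad \eta_l=t_l+x_l^T\beta_l\quad(l=1,\dots,k). \tag{2}$$

Here $w:[0,1]^d\to\mathbb R^k$ has smoothness $s>0$, and the parameter of interest is $\theta=(\beta_1,\dots,\beta_k,\delta)$. Near the origin, the conditional density of $\eta$ given $(x,v,z)$ is bounded below and has smoothness $\alpha\ge0$. Its dependence on $(x,v,z)$ need not be smooth. The rates are expressed through the quantities

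$$\gamma_j=\max(1,j-1)+j\alpha,\qquad \nu_j=\frac{(j-1)d}{s}+\frac{k-j+1}{\gamma_j},\qquad \rho_j=\frac sd+\frac{1-2s/d}{2+\nu_j}, \tag{3}$$

for $j=1,\dots,k$.

Under the conditions of Section 3, root-$n$ estimation is possible exactly when $s\ge d/2$. For $s<d/2$, no estimator has an exponent larger than $\max_j\rho_j$. This exponent is attained in two settings. The first is when the maximum occurs at $j=1$, which is always so for $k\le6$. The second is when $s\le1$ and the response has infinite support. For the original model (1) with $\alpha=0$, the minimax exponent is

$$\min\Big\{\frac12,\ \frac13+\frac{s}{3d}\Big\}.$$

Our estimator combines localization near a zero of the index, as in Horowitz (1992), with local differencing, as in Wang, Brown and Cai (2011) and Aronow and Lopatto (2026).

The last of these papers, which concerns a constant error variance, is also the closest predecessor of our lower bound. We borrow four devices from it: matching density-weighted moments, measuring an interpolant by the cost of separating its variables, reweighting the prior to cancel a normalizing constant, and comparing connected clusters of observations. The main new ingredient is an interpolation lemma that trades distance in $z$ against linear independence of the indices. A smoothing estimate for sums of randomly rescaled indices gives the matching estimators.

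Section 2 describes the estimators and Section 3 states the theorems. Section 4 examines special cases, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 ESTIMATION METHOD

We observe $n$ independent copies of $(y,t,x,v,z)$. Given the covariates, $y$ has density

$$p(y\mid m)=p_0(y)\exp[y\psi(m)-a\{\psi(m)\}],\qquad m=w(z)^T\eta+v^T\delta, \tag{4}$$

with mean $\mu(m)$. The family and the link are known. Let $D=(w_1x_1^T,\dots,w_kx_k^T,v^T)^T$ be the gradient of $m$ in $\theta$.

We write $\|\cdot\|_s$ for the Hölder norm. It bounds the derivatives of order less than $s$, together with the Hölder constant, of exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. The norm $\|\cdot\|_0$ is the supremum norm.

The method uses $s$, $\alpha$, the constant $L$ of Section 3, and a group size $j\le k$. If $s>d/2$ we replace $s$ by $d/2$, enlarging $L$ if necessary. For small constants $c_1,c_2>0$, put

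$$b=n^{-(1-2s/d)/(2+\nu_j)},\quad \tau=c_2b^{1/\gamma_j},\quad h=1/\lceil n^{1/d}\rceil,\quad r_n=n^{-s/(2s+d)}.$$

These choices give

$$n^{-\rho_j}=n^{-s/d}\,b=(nb^{\nu_j})^{-1/2}. \tag{5}$$

Split the sample into $T+1$ parts of equal size, where $T=\lceil 2+d/s\rceil$. The algorithm has two modules.

- **Pilot estimation.** On the first part, compute the least squares estimate $(\tilde\theta,\hat w)$ over a minimal $r_n$-net, in supremum norm, of the set $\{|\theta|\le L,\ \|w\|_s\le L\}$.
- **Updating the regression parameters.** Starting from $\tilde\theta$, apply the update (7) below once on each remaining part, keeping $\hat w$ fixed. Call the result $\hat\theta$.

We now construct the update. Let $\bar\theta$ be the current value, and let $\bar\eta$, $\bar m$ and $\hat D$ be computed from $(\bar\theta,\hat w)$.

For $j=1$ we use the working residual $R=\{y-\mu(\bar m)\}/\mu'(\bar m)$. For $j\ge2$ we assume that $y$ has infinite support and use a polynomial $R$ in $y$ satisfying

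$$E(R\mid t,x,v,z)=m-\bar m+O(|m-\bar m|^{M+1}) \tag{6}$$

for a sufficiently large fixed $M$. Such a polynomial exists because $\partial_m^ip/p$ is a polynomial in $y$ of exact degree $i$. The Gram matrix of these polynomials for $0\le i\le M$ is therefore nonsingular at $\bar m$, and we take $R$ to be the element of the dual basis with $i=1$. This is the Bhattacharyya basis used by Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024).

From the current part, use a Poisson number of observations with mean half its size. Divide $[0,1]^d$ into cells of side $h$. Let $\mathcal V$ be the space of $\mathbb R^k$-valued polynomials of degree less than $s$. In a cell with enough observations, call the first $j$ *probes* and the next $\dim\mathcal V$ *anchors*. Retain the cell if both of the following hold:

- The probes satisfy $|z_i-z_1|\le b^{1/s}h$.
- The map $P\mapsto\{\bar\eta_i^TP(z_i)\}_{i\text{ an anchor}}$ on $\mathcal V$ has determinant at least $c_1$ in absolute value. Here we use the monomial basis after rescaling the cell to the unit cube.

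For a variable $U$, let $P_U\in\mathcal V$ solve $\bar\eta_i^TP_U(z_i)=U_i$ at the anchors. For $\lambda\in[1,2]^j$, define

$$U(\lambda)=\sum_{i=1}^j\lambda_iU_i,\qquad U^\sharp(\lambda)=U(\lambda)-\bar\eta(\lambda)^TP_U(z_1),$$

componentwise if $U$ is a vector.

Three weight functions are needed. Let $\omega$ be a smooth probability density supported in $[1,2]$. Let $\chi_0:\mathbb R^k\to[0,1]$ be smooth, equal to one near the origin, and supported in $|\eta|\le1/(2L)$. Let $K$ be a bounded kernel supported in the unit ball of $\mathbb R^k$, with integral one and vanishing moments of degrees $1,\dots,\lfloor\gamma_j\rfloor$. If $\gamma_j=1$, take $K\ge0$. In a retained cell put

$$\langle U\rangle=\prod_{i=1}^j\chi_0(\bar\eta_i)\int K\{\bar\eta(\lambda)/\tau\}\,\hat D(\lambda)\,U^\sharp(\lambda)^T\prod_{i=1}^j\omega(\lambda_i)\,d\lambda ,$$

and put $\langle U\rangle=0$ in other cells. With sums over cells, the update is

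$$\theta^{\rm new}=\bar\theta+\Big(\sum\langle\hat D\rangle\Big)^{-1}\sum\langle R\rangle. \tag{7}$$

If the matrix is singular, or the Poisson number exceeds the size of the part, leave $\bar\theta$ unchanged.

The kernel selects combinations of probes in which the indices, and hence the scale functions, nearly cancel. The anchors remove most of what remains.

## 3 MINIMAX RATES

All dimensions are fixed, and $\theta$ has at least one coordinate. Let $\mathcal P$ be the class of distributions that follow (2) and (4) and satisfy the conditions below.

1. The family (4) is nondegenerate. The function $\psi$ is infinitely differentiable, has $\psi'>0$, and takes values in the interior of the natural parameter space.
2. The quantities $|t|,|x|,|v|,|\theta|$ and $\|w\|_s$ are at most $L$. The smallest eigenvalue of $E(DD^T)$ is at least $1/L$.
3. The density of $z$ lies in $[1/L,L]$. Given $(x,v,z)$, the vector $\eta$ has a density bounded by $L$. On the ball $|\eta|\le1/L$, this density is at least $1/L$ and has $\alpha$-Hölder norm at most $L$.

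We take $L$ to be a sufficiently large constant. The scale functions may change sign, and the components of $x$ and $v$ may be discrete or functions of $z$. When $\alpha=0$, no continuity of the design is required.

**Theorem 1.** *(a) Let $j=1$. For every $s>0$, uniformly over $\mathcal P$,*

$$\hat\theta-\theta=O_p\{n^{-\min(\rho_1,1/2)}\}.$$

*If $\tau$ is replaced by $\tau/\log n$ in the last update, then, uniformly over $\mathcal P$ and with sums taken from that update,*

$$\Big(\sum\langle R\rangle\langle R\rangle^T\Big)^{-1/2}\Big(\sum\langle\hat D\rangle\Big)(\hat\theta-\theta)\xrightarrow{d}\mathrm{Normal}(0,I).$$

*The resulting confidence ellipsoids have diameter $O_p\{n^{-\min(\rho_1,1/2)}(\log n)^{k/2}\}$.*

*(b) Suppose that $s\le1$, $s<d/2$, and the response has infinite support. For each $j\le k$, the estimator with group size $j$ satisfies $\hat\theta-\theta=O_p(n^{-\rho_j})$ uniformly over $\mathcal P$.*

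The lower bound holds for every $k$ and every family satisfying Condition 1.

**Theorem 2.** *Let $s<d/2$ and $\rho=\max_{j\le k}\rho_j$. For every coordinate $\theta_i$ and every $\kappa>0$,*

$$\liminf_{n\to\infty}\ \inf_{\check\theta_i}\ \sup_{P\in\mathcal P}P\big(|\check\theta_i-\theta_i|\ge n^{-\rho-\kappa}\big)\ge\frac12 ,$$

*where the infimum is over all estimators, including randomized ones.*

Define the *minimax exponent* as the supremum of those $r$ for which some estimator has error $O_p(n^{-r})$ uniformly over $\mathcal P$.

**Theorem 3.** *(a) For all $k$ and $\alpha$, a uniformly root-$n$ consistent estimator exists on $\mathcal P$ if and only if $s\ge d/2$.*

*(b) Let $s<d/2$. If $k\le6$, or more generally if $\nu_1=\min_j\nu_j$, the minimax exponent is*

$$\rho_1=\frac{\alpha+1+ks/d}{2\alpha+2+k}.$$

*(c) Let $s<d/2$ and $s\le1$, and let the response have infinite support. Then, for every $k$, the minimax exponent is $\max_{j\le k}\rho_j$.*

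## 4 SPECIAL CASES

### 4.1 One Scale Function

For model (1) with $s<d/2$, the exponent is $(\alpha+1+s/d)/(2\alpha+3)$. As $s/d\to0$ it decreases to $(\alpha+1)/(2\alpha+3)$. This is the smoothed maximum score exponent of order $\alpha+1$, and it is $1/3$ when $\alpha=0$. As $s/d$ increases to $1/2$, the exponent rises linearly to the parametric value. Thus smoothness in $z$ always gives a polynomial gain, even if the design is discontinuous in $z$.

Suppose that $s=3$, corresponding to the three derivatives assumed by Xie et al. (2008). Uniform root-$n$ estimation on $\mathcal P$ is then possible for $d\le6$ and impossible for $d\ge7$. With $\alpha=0$, the exponent is $10/21$ for $d=7$ and $5/12$ for $d=12$.

### 4.2 Many Scale Functions

If the $x_l$ are absent, (2) is a generalized partially linear varying coefficient model whose varying coefficients multiply continuous covariates. For $d\le2$, the inequality $s<d/2$ implies $s<1$. Theorem 3 then covers all $s$, $\alpha$ and $k$ for normal, Poisson and other responses with infinite support.

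For $\alpha=0$ we have $\nu_1=k$ and $\nu_j=(j-1)d/s+k/(j-1)-1$ for $j\ge2$. Below the threshold, pairs never improve on single observations, but triples do as soon as $k>4d/s-2$. Taking $k=7$, $d=1$, $4/9<s<1/2$ and normal responses shows that the number six in Theorem 3(b) cannot be increased.

The reason is that the density of $\sum\lambda_i\eta_i$, averaged over $\lambda$, gains $j-2$ orders of smoothness even when the densities of the $\eta_i$ are merely bounded. For any $\alpha$, the best group size is asymptotic to $[ks/\{d(1+\alpha)\}]^{1/2}$ as $k\to\infty$. In the setting of Theorem 3(c), the minimax exponent therefore exceeds $s/d$ by a term of order $k^{-1/2}$, whereas $\rho_1$ exceeds it by a term of order $k^{-1}$.

## 5 DISCUSSION

Below the threshold our bounds identify the exponent but leave a factor $n^{o(1)}$ undetermined. The exponent itself remains open when $\nu_1>\min_j\nu_j$ and either $s>1$ or the response has finite support. This can occur only with seven or more scale functions. Above the threshold we make no claim about the asymptotic efficiency of $\hat\theta$.

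The estimators use known smoothness indices, and the pilot is chosen for ease of analysis rather than computation. Condition 3 excludes discrete indices and a freely varying intercept. Finally, the lower bound uses designs that oscillate rapidly in $z$, so smoothness of the design in $z$ may permit faster rates.

## APPENDIX

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or on $P\in\mathcal P$. The letters $c$ and $C$ denote positive constants of the same kind.

### A.1 Upper Bounds

Write $e=w-\hat w$ and $\Delta=\theta-\bar\theta$. Then

$$m-\bar m=\bar\eta^Te(z)+D^T\Delta,\qquad D-\hat D=O\{|e(z)|\}. \tag{A.1}$$

**Lemma 1.** *With probability tending to one, $|\tilde\theta-\theta|+\|e\|_{L^2}\lesssim r_n$.*

*Proof.* An $s$-Hölder ball on $[0,1]^d$ has an $r$-net in supremum norm of log-cardinality $O(r^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Our net therefore has at most $\exp(Cnr_n^2)$ points.

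Let $g$ be the difference between the mean function of a net point and the true mean function. Its excess squared loss has expectation $\|g\|_{L^2}^2$. The loss satisfies Bernstein's moment condition with variance $O(\|g\|_{L^2}^2)$ and bounded scale. By a union bound, with probability tending to one, every empirical excess loss is within $\frac12\|g\|_{L^2}^2+Cr_n^2$ of its expectation. The minimizer thus has $\|g\|_{L^2}\lesssim r_n$.

Since $\mu'$ is bounded below on compact sets, $\|m-\bar m\|_{L^2}\lesssim r_n$ at $\bar\theta=\tilde\theta$. Given $(x,v,z)$, the index has bounded density and bounded support, so the conditional variance of $m-\bar m$ is at least $c|e(z)|^2$. This bounds $\|e\|_{L^2}$. Then (A.1) and Condition 2 bound $|\Delta|$. ∎

The next lemma rests on the classical smoothing effect of integration over hyperplanes.

**Lemma 2.** *Let $f_1,\dots,f_j$ be functions on $\mathbb R^k$, supported in the unit ball, with $\|f_i\|_\alpha\le1$. Let $\omega_1,\dots,\omega_j$ be fixed smooth functions supported in $[1,2]$. Put $g_i(u)=\int\omega_i(\lambda)\lambda^{-k}f_i(u/\lambda)\,d\lambda$ and $\Phi=g_1*\cdots*g_j$. Then, for $\tau\le1$,*

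$$\Big|\int uK(u/\tau)\Phi(u)\,du\Big|\lesssim\tau^{k+\gamma_j}.$$

*If $\gamma_j>1$, then also $|\Phi(u)-\Phi(0)|\lesssim|u|^c$.*

*Proof.* If $\gamma_j=1$, boundedness of $\Phi$ suffices. If $j=1$, then $\|\Phi\|_\alpha\lesssim1$, and Taylor's theorem applies. Suppose that $j\ge2$ and $\gamma_j>1$. With $\mathcal F$ denoting the Fourier transform,

$$\mathcal Fg_i(\xi)=\int f_i(\eta)\,\mathcal F\omega_i(\xi^T\eta)\,d\eta=\int\omega_i(\lambda)\,\mathcal Ff_i(\lambda\xi)\,d\lambda .$$

In the first expression, integrate $f_i$ over hyperplanes orthogonal to $\xi$. The result is a function of one variable with bounded $\alpha$-norm. The Schwartz function $\mathcal F\omega_i$ has all moments zero, because $\omega_i$ vanishes near the origin. Hence $|\mathcal Fg_i(\xi)|\lesssim|\xi|^{-1-\alpha}$.

Next let $r\ge1$. Finite differences of $f_i$ of order greater than $\alpha$, with step of length $O(1/r)$, have $L^2$ norm $O(r^{-\alpha})$. Plancherel's theorem and the second expression then give $\int_{r\le|\xi|\le2r}|\mathcal Fg_i|^2\lesssim r^{-2\alpha}$. Using this bound for two factors and the pointwise bound for the others, we obtain

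$$\int_{r\le|\xi|\le2r}|\mathcal F\Phi|\lesssim r^{-2\alpha-(j-2)(1+\alpha)}=r^{-(\gamma_j-1)} .$$

This implies the Hölder bound on $\Phi$. The transform of $uK(u)$ is $O\{\min(1,|\xi|^{\lfloor\gamma_j\rfloor})\}$, and $\lfloor\gamma_j\rfloor>\gamma_j-1$. The integral in the lemma is therefore at most a constant times

$$\tau^{k+1}\sum_{r=1,2,4,\dots}\min\{1,(\tau r)^{\lfloor\gamma_j\rfloor}\}\,r^{-(\gamma_j-1)}\lesssim\tau^{k+\gamma_j}.\qquad∎$$

**Proof of Theorem 1.** Consider one update. Condition on the earlier parts of the sample, and suppose that $|\Delta|+\|e\|_{L^2}\lesssim r_n$. The Poisson number exceeds the size of the part with vanishing probability. We may therefore treat the cells as independent, with Poisson counts whose means are of order one. From (7),

$$\theta^{\rm new}-\theta=\Big(\sum\langle\hat D\rangle\Big)^{-1}\sum\langle R-\hat D^T\Delta\rangle. \tag{A.2}$$

*Retention.* The anchor determinant is a polynomial in the anchors' indices and rescaled locations. It is not identically zero, as one sees by taking the indices to be coordinate vectors and using unisolvent nodes for each coordinate. Its arguments have bounded density and bounded support. For small $c_1$, the determinant condition thus holds with probability at least $1/2$. In a retained cell the map $U\mapsto P_U$ is uniformly bounded.

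A cell is retained with probability of order $p_n=b^{(j-1)d/s}$, even conditionally on $(x,v,z)$ for its first probe. Conditionally on any one $z_i$, the probability is $O(p_n)$. Put $N_n=np_n\tau^k$.

Let $\mathcal G$ consist of the cell count, the anchors' covariates and the probes' $(x,v,z)$. It determines retention. Given $\mathcal G$, the probe indices $\bar\eta_i$ are independent with bounded densities $\bar f_i$. Since $\Delta\to0$, each $\chi_0\bar f_i$ has bounded $\alpha$-norm and is bounded below near the origin.

*Variance.* Let $W$ be the volume of $\{\lambda\in[1,2]^j:|\bar\eta(\lambda)|\le\tau\}$. Given all covariates, each summand in (A.2) has second moment $O(W^2)$.

If $|\bar\eta(\lambda)|\le\tau$ and $|\bar\eta(\lambda')|\le\tau$, then $|\sum_{i\ge2}\lambda_i''\bar\eta_i|\le3\tau$, where $\lambda_i''=\lambda_i'-\lambda_1'\lambda_i/\lambda_1$. Integrate first over $\bar\eta_1$ and then over the remaining indices. Since $j-1<k$,

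$$E(W^2\mid\mathcal G)\lesssim\tau^k\int_{\mathbb R^{j-1}}\min(1,\tau/|\lambda''|)^k\,d\lambda''\lesssim\tau^{k+j-1},$$

where the integral is omitted if $j=1$. After division by $N_n$, both sums in (A.2) have variance

$$O\{(np_n\tau^{k-j+1})^{-1}\}=O(n^{-2\rho_j}),$$

by (5).

*The matrix.* On the support of the kernel, $\hat D^\sharp(\lambda)=\hat D(\lambda)+O(\tau)$. Let $q_\lambda$ be the density of $\bar\eta(\lambda)$ under the measure with density $\prod\chi_0\bar f_i$. In a retained cell,

$$E(\langle\hat D\rangle\mid\mathcal G)=\int K(u/\tau)\Phi(u)\,du+O(\tau^{k+1}),$$

where

$$\Phi(u)=\int\hat D(\lambda)\hat D(\lambda)^Tq_\lambda(u)\prod\omega(\lambda_i)\,d\lambda .$$

Near the origin $q_\lambda\ge c$. The $\lambda_i$ are independent with positive variance under $\prod\omega$, so $\Phi(u)\succeq c\hat D_1\hat D_1^T$ there.

If $\gamma_j=1$, then $K\ge0$. If $\gamma_j>1$, Lemma 2 applies to the entries of $\Phi$ and gives $\Phi(u)=\Phi(0)+O(\tau^c)$ for $|u|\le\tau$. In either case, summing over cells shows that the symmetric part of $N_n^{-1}E\sum\langle\hat D\rangle$ is at least $cE(\hat D\hat D^T)-O(\tau^c)I$. For small $c_2$ this is uniformly positive definite. With the variance bound, $N_n^{-1}\sum\langle\hat D\rangle$ has a bounded inverse with probability tending to one.

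*Bias.* Within a cell, $e$ differs from its Taylor polynomial by $O(h^s)$, and the anchor interpolation reproduces that polynomial. Hence

$$e(z_1)-P_{\bar\eta^Te}(z_1)=O(h^s). \tag{A.3}$$

Put $\mathcal R=|\Delta|\{|\Delta|+\sum_i|e(z_i)|\}$, where the sum is over probes and anchors.

First let $j=1$. By (A.1) and Taylor's formula,

$$E(R\mid t,x,v,z)=\hat D^T\Delta+\bar\eta^Te+(\bar\eta^Te)^2S+O\{|\Delta|(|\Delta|+|e|)\}.$$

Here $S=\int_0^1(1-r)\mu''(\bar m+r\bar\eta^Te)\,dr/\mu'(\bar m)$ has bounded derivatives of every fixed order in $\bar\eta$. Given all covariates, the mean of $(R-\hat D^T\Delta)^\sharp(\lambda)$ is therefore

$$\bar\eta(\lambda)^TF(\bar\eta_1)+O(\mathcal R).$$

The function $F$ is determined by $\mathcal G$, and (A.3) gives $\|F\|_\alpha\lesssim h^s+\sum_i|e(z_i)|^2$ on the support of $\chi_0$.

Now let $j\ge2$, so that $s\le1$. Hölder continuity and Lemma 1 give $\|e\|_0\lesssim r_n^{2s/(2s+d)}$. For large fixed $M$, the remainder in (6) is then $O(1/n)$. Also, $e(z_i)-e(z_1)=O(bh^s)$ for the probes. The corresponding conditional mean is thus

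$$\bar\eta(\lambda)^TF+O(bh^s+n^{-1}+\mathcal R),$$

where $F$ is the vector in (A.3).

In both cases apply Lemma 2, absorbing $F$ into the first density, and average over $\mathcal G$. This gives

$$N_n^{-1}\Big|E\sum\langle R-\hat D^T\Delta\rangle\Big|\lesssim\tau^{\gamma_j}(h^s+r_n^2)+bh^s+r_n|\Delta|\lesssim n^{-\rho_j}+r_n|\Delta|, \tag{A.4}$$

since $r_n^2\le n^{-s/d}$ for $s\le d/2$.

*Iteration.* We have shown that $|\theta^{\rm new}-\theta|=O_p(n^{-\rho_j}+r_n|\Delta|)$. This is $o_p(r_n)$, so the assumption on $\Delta$ persists from one update to the next. Since $r_n^T\le1/n$, the error is $O_p(n^{-\rho_j})$ both before and after the last update.

*Normality.* Let $j=1$, and use $\tau'=\tau/\log n$ in the last update. Write $Y=\langle R-\hat D^T\Delta\rangle$. In a retained cell, the coefficient of the probe's residual in $Y$ is $\tilde K(\bar\eta_1/\tau')\hat D_1$, where $\tilde K(u)=\int\lambda^2K(\lambda u)\omega(\lambda)\,d\lambda$. This kernel has nonzero integral, and the conditional variance of the residual is bounded below. Hence the eigenvalues of $\sum\operatorname{var}(Y)$ are of order $n\tau'^k\to\infty$.

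Each $Y$ has fourth moment $O(\tau'^k)$, so Lyapunov's theorem applies along any sequence in $\mathcal P$. The bias (A.4) is negligible relative to $(n\tau'^k)^{-1/2}\asymp n^{-\rho_1}(\log n)^{k/2}$.

Finally, $\sum|EY|^2=O(n\tau'^{2k})$ and $\sum|\langle R\rangle-Y|^2=O_p(n\tau'^k|\Delta|^2)$. Together with the fourth moment bound, these give

$$\sum\langle R\rangle\langle R\rangle^T=\sum\operatorname{var}(Y)+o_p(n\tau'^k).$$

The limit law and the diameter bound follow from (A.2). ∎

### A.2 An Interpolation Lemma

From now on $s<d/2$, $\nu=\min_j\nu_j$, and $\kappa\in(0,1)$ is fixed. Constants may depend on $\kappa$ and on the fixed integer $N$ below.

Consider $N$ points $(t_i,\zeta_i)\in[-1,1]^k\times[-1,1]^d$. Let $\Psi(\zeta)$ be an $\mathbb R^k$-valued function of these points and of a further variable $\zeta$. Its *cost* is the infimum of the total variation of a signed measure $\mathfrak m$ in representations

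$$\Psi(\zeta)=\int\prod_{i=1}^N\varphi_i(t_i,\zeta_i)\,g(\zeta)\,d\mathfrak m,\qquad \sup_{\zeta_i}\|\varphi_i(\cdot,\zeta_i)\|_\alpha\le1,\quad\|g\|_s\le1. \tag{A.5}$$

The functions $\varphi_i$ and $g$ depend measurably on the variable of integration. No smoothness of $\varphi_i$ in $\zeta_i$ is required.

**Lemma 3.** *For $0<b<1/2$ there are functions $\Psi$ and $H\in[0,1]$, symmetric in the points $2,\dots,N$, such that*

$$t_1^T\Psi(\zeta_1)=H,\qquad t_i^T\Psi(\zeta_i)=0\quad(i\ge2).$$

*The cost of $\Psi$ is $O\{b^{-1}\log^C(1/b)\}$. The set of configurations on which $H\ne1$ has volume $O\{b^{\nu(1-\kappa)}\}$.*

*Proof.* We build a partition of unity in stages. A dyadic number means one of $1,\frac12,\frac14,\dots$. For a large constant $A$, choose a smooth $\varpi\ge0$ supported in $[A/2,2A]$ such that $\sum_{\ell\ \rm dyadic}\varpi(r/\ell)=1$ for $0<r\le A$. Put $J=\min(k,N)$.

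*Stage 0.* Choose dyadic $\ell_2,\dots,\ell_N$, with cutoff $\prod_{i\ge2}\varpi(|\zeta_i-\zeta_1|/\ell_i)$. On each branch relabel these points so that $\ell_2\le\dots\le\ell_N$, and set $\ell_{N+1}=1$.

*Stage 1.* Choose dyadic $\varrho_1,\dots,\varrho_N$, with cutoff $\prod_i\varpi(|t_i|/\varrho_i)$. By compactness, the space of $N$ directions is covered by finitely many sets $\{\min_i|o^Tt_i|/|t_i|>c\}$, with $o$ a unit vector. Choose $o$ by a smooth partition of unity subordinate to this cover. Put

$$\vartheta_i=t_i/(o^Tt_i),\qquad Z_1=\prod_{i=1}^N\varrho_i^{-(1+\alpha)}.$$

The differences $\vartheta_i-\vartheta_1$ are bounded and lie in the $(k-1)$-dimensional space $o^\perp$.

*Stage $l$, for $2\le l\le J$.* Choose a dyadic $\tau_l$ and a grid point $(\lambda_{li})_{2\le i<l}\in\tau_l\mathbb Z^{l-2}$. Put

$$e_l=\tau_l^{-1}\Big(\vartheta_l-\vartheta_1-\sum_{2\le i<l}\lambda_{li}e_i\Big),\qquad Z_l=\tau_l^{-\gamma_l}.$$

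The cutoff is the product of two factors. The first is $\varpi$ evaluated at the distance from $e_l$ to the span of $e_2,\dots,e_{l-1}$. The second is a fixed smooth nonnegative function of compact support whose integer translates sum to one. It is evaluated at the coordinates, in that basis, of the projection of $e_l$ on the span.

Summing over the grid and then over $\tau_l$ gives one almost everywhere. By induction, the product of the cutoffs from stages $2,\dots,l$ is a fixed smooth function of $(e_2,\dots,e_l)$, supported on a compact set of linearly independent tuples. Only bounded grid points can contribute, and there are $O(\tau_l^{-(l-2)})$ of them.

*Definition of $\Psi$.* Stop a branch at the first stage $j\in\{1,\dots,J\}$ at which

$$Z_1\cdots Z_j\,\ell_{j+1}^{-s}\le1/b. \tag{A.6}$$

Discard branches that never stop, and those with $\ell_2<b^\nu$. Let $H$ be the sum of the cutoffs of the remaining branches.

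On a branch stopped at $j$, let $p$ be the vector in the span of $e_2,\dots,e_j$ with $p^T(\vartheta_l-\vartheta_1)=1$ for $2\le l\le j$. For $j=1$ take $p=0$. The numbers $p^Te_l$ satisfy

$$p^Te_l=\tau_l^{-1}\Big(1-\sum_{2\le i<l}\lambda_{li}\,p^Te_i\Big).$$

They are therefore constant on the branch and of size $O(\prod_{l=2}^j\tau_l^{-1})$. Thus $p$ is a combination, with these constant coefficients, of the basis dual to $e_2,\dots,e_j$. Put

$$q=\frac{(1+p^T\vartheta_1)o-p}{o^Tt_1}.$$

Then $t_1^Tq=1$, and $t_l^Tq=0$ for $2\le l\le j$.

Let $\phi$ be smooth, with $\phi(0)=1$ and support in $|\zeta|<A/2$. Define $\Psi(\zeta)$ as the sum, over the remaining branches, of the branch cutoff times $q\,\phi\{(\zeta-\zeta_1)/\ell_{j+1}\}$. The last factor vanishes at $\zeta_i$ for $i>j$, so the interpolation identities hold.

*Cost.* Work on one branch, in the variables $t_i/\varrho_i$. Expand each fixed smooth function in its Fourier integral. This separates the points, and real factors are obtained by taking real and imaginary parts. The contributions are as follows.

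- Stage 0 contributes $O(1)$, and $\phi$ contributes $O(\ell_{j+1}^{-s})$.
- Stage 1, including the factors $\vartheta_1$ and $1/(o^Tt_1)$ in $q$, contributes $O(\varrho_1^{-1})$.
- The coefficients of $p$ contribute $O(\prod_{l=2}^j\tau_l^{-1})$.
- The later cutoffs, multiplied where necessary by a dual basis vector, are fixed smooth compactly supported functions of $(e_2,\dots,e_j)$. This tuple is linear in the $\vartheta_i$, and the coefficient of $\vartheta_i$ is $O(\prod_{l=\max(i,2)}^j\tau_l^{-1})$. Multiply each resulting exponential in $\vartheta_i$ by a smooth cutoff in $t_i/\varrho_i$ that equals one on the support of stage 1 and vanishes near $o^Tt_i=0$. The product of the $\alpha$-norms, integrated against the rapidly decreasing Fourier transform, is $O(\prod_{l=2}^j\tau_l^{-l\alpha})$.

Returning to the variables $t_i$ contributes $\prod_i\varrho_i^{-\alpha}$. Summing over grid points contributes $O(\prod_l\tau_l^{-(l-2)})$. Since $1+l\alpha+(l-2)=\gamma_l$, each choice of dyadic numbers costs at most a constant times the left side of (A.6). All these dyadic numbers are at least $b^{\max(1,\nu)}$, so there are $O\{\log^C(1/b)\}$ choices.

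*Volume.* Branches with $\ell_2<b^\nu$ are supported on a set of volume $O(b^\nu)$. Consider a choice of dyadic numbers that never stops.

At stage $l$, the vector $\vartheta_l-\vartheta_1$ lies within $O(\tau_l)$ of the span of the preceding differences. That span has codimension $k-l+1$ in $o^\perp$. Integrating the points successively, the union of the supports over all grid points has volume $O(\mathcal W)$, where

$$\mathcal W=\prod_{i=2}^N\ell_i^d\ \prod_{l=1}^JZ_l^{-(k-l+1)/\gamma_l}.$$

We claim that $\mathcal W\le b^\nu$. Write $Z_1\cdots Z_l=b^{-X_l}$ and $\ell_i^s=b^{Y_i}$, with $X_0=0$. Then $X_l$ is nondecreasing, $Y_i\ge0$, and failure of (A.6) gives $X_l+Y_{l+1}>1$ for $1\le l\le J$.

For $r\in(0,1)$, let $j(r)$ be the first $l\le J$ with $X_l>r$, or $J+1$ if there is none. Then $Y_i>1-r$ for $2\le i\le j(r)$. Consequently

$$\begin{aligned}\log_b\mathcal W&=\frac ds\sum_{i=2}^NY_i+\sum_{l=1}^J\frac{k-l+1}{\gamma_l}(X_l-X_{l-1})\\&\ge\int_0^1\Big[\frac ds\{j(r)-1\}+\frac{k-j(r)+1}{\gamma_{j(r)}}\,1\{j(r)\le J\}\Big]\,dr .\end{aligned}$$

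If $j(r)\le J$, the integrand equals $\nu_{j(r)}\ge\nu$. If $j(r)=J+1$, then $Y_{J+1}>0$, which forces $J=k<N$. The integrand is then $kd/s>\nu_1$. This proves the claim.

The sum of $\mathcal W^\kappa$ over all dyadic choices is bounded by a product of convergent geometric series. The branches that never stop therefore occupy volume $O\{b^{\nu(1-\kappa)}\}$. Averaging $\Psi$ and $H$ over permutations of the points $2,\dots,N$ gives the required symmetry. ∎

### A.3 Lower Bound

Let $Q$ be the uniform distribution of $\xi=(t,x,v,z)$, with $z\in[0,1]^d$ and all other coordinates in $[-1,1]$. We compare $\theta=0$ with the parameter whose chosen coordinate is $\varepsilon$ and whose other coordinates are zero.

Let $u$ be the covariate attached to that coordinate. The two linear predictors are $t^Tw$ and $t^Tw+\varepsilon u\Lambda(w)$. Here $\Lambda(w)=w_l$ for a coordinate of $\beta_l$, and $\Lambda(w)=1$ for a coordinate of $\delta$. In this subsection put

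$$b=n^{-(1-2s/d)/(2+\nu)},\quad\varepsilon=n^{-\rho-2\kappa},\quad h=n^{-(1+\kappa)/d},\quad a_n=h^s/\log n .$$

Fix integers $N_0>1/\kappa$ and $M\ge d/s$.

Take a smooth partition of unity $\chi_B(z)=\chi(z/h-i_B)$, where $i_B\in\mathbb Z^d$ and $\chi\ge0$ is supported in $[-1,1]^d$. The patch $B$ is the cube on which the local coordinate $\zeta=z/h-i_B$ lies in $[-1,1]^d$. Almost every point belongs to at most $2^d$ patches.

For $N$ points in a patch, let $\Psi_i$ and $H_i$ be given by Lemma 3 with point $i$ listed first. Write $\mathbf 1=(1,\dots,1)^T\in\mathbb R^k$.

**Lemma 4.** *Fix $\iota\in(0,1/2)$. For large $n$ and each patch $B$, there are finite nonnegative measures $\pi_0,\pi_1$ on pairs of functions $\{F(\xi),V(\zeta)\}$ with the following properties.*

*(i) $F=1$ for $z\notin B$. The $\alpha$-norm of $F-1$ in $t$ is at most $\iota$, uniformly in the other covariates, and $\|V-\mathbf 1\|_s\lesssim a_n$.*

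*(ii) The two measures have the same marginal for $F$.*

*(iii) Given $N\le N_0$ points in $B$, let $E_r$ denote expectation under the probability measure proportional to $\prod_iF(\xi_i)\,d\pi_r$, for $r=0,1$. Put $X_i^r=t_i^TV(\zeta_i)+r\varepsilon u_i\Lambda\{V(\zeta_i)\}$. For smooth $G:\mathbb R^N\to\mathbb R$,*

$$|E_0G(X^0)-E_1G(X^1)|\lesssim\|G\|\Big\{\varepsilon\sum_i(1-H_i)+n^{-1}\Big\}.$$

*Here $\|G\|$ bounds the derivatives of orders $0,\dots,M+1$ within distance $Ca_n$ of $(t_i^T\mathbf 1)_{i\le N}$.*

*Proof.* For $1\le N\le N_0$ put $\Theta_N=\sum_iu_i\Psi_i$. This function is symmetric in the $N$ points and satisfies $t_i^T\Theta_N(\zeta_i)=u_iH_i$. It has a representation (A.5) of total variation $O(b^{-1}\log^Cn)$, with the bounded variables $u_i$ absorbed in the factors $\varphi_i$.

*A signed measure that differentiates.* To each term of this representation associate the pairs

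$$f=c_0+\sum_{i=1}^Nc_i\varphi_i\ \text{ on }B,\qquad f=1\ \text{ off }B,\qquad \tilde g=c'a_ng,$$

indexed by real numbers $c_0,\dots,c_N,c'$.

On polynomials of bounded degree, every linear functional is a finite combination of evaluations at points of any given open set. There is therefore a fixed signed measure, supported as near to $(c_0,\dots,c_N)=(1,0,\dots,0)$ as we wish, that extracts the coefficient of the monomial $c_1\cdots c_N$ from polynomials of degree at most $N_0$. Likewise, a fixed signed measure on $c'\in[-1,1]$ extracts the linear coefficient from polynomials of degree at most $M$.

The product $\prod_{i=1}^{N'}f(\xi_i)$ is homogeneous of degree $N'$ in $(c_0,\dots,c_N)$. For $N'\le N_0$, the extracted coefficient is zero unless $N'=N$. In that case it is the sum of $\prod_i\varphi_i$ over all orderings of the points.

Take the product of these two signed measures with $\mathfrak m$, multiply by $\varepsilon/(a_nN!)$, and sum over $N$. This gives a signed measure $\sigma_1$ on pairs $(f,\tilde g)$. For every $1\le N\le N_0$ and every polynomial $\Gamma$ on $\mathbb R^{kN}$ of degree at most $M$,

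$$\int\prod_{i=1}^Nf(\xi_i)\,\Gamma\{\tilde g(\zeta_1),\dots,\tilde g(\zeta_N)\}\,d\sigma_1=\varepsilon\,\Theta\cdot\nabla\Gamma(0),$$

where $\Theta=\{\Theta_N(\zeta_i)\}_{i\le N}$. By (5), the total variation of $\sigma_1$ is

$$O\{\varepsilon(a_nb)^{-1}\log^Cn\}=o(n^{-\kappa}).$$

Similarly, $|\varepsilon\Theta|=o(a_n)$.

*A signed measure that translates.* Define convolution by multiplying the functions $f$ and adding the functions $\tilde g$. Put $\sigma=\sum_{l=1}^M\sigma_1^{*l}/l!$. Its total variation is at most $n^{-\kappa}$ for large $n$. On polynomials of degree at most $M$, the measure $\sigma_1^{*l}$ acts as $(\varepsilon\Theta\cdot\nabla)^l$. Taylor's formula then gives, for smooth $\Gamma$,

$$\int\prod_if(\xi_i)\,\Gamma\{\tilde g(\zeta_1),\dots,\tilde g(\zeta_N)\}\,d\sigma=\Gamma(\varepsilon\Theta)-\Gamma(0)+O(\|\Gamma\|a_n^{M+1}). \tag{A.7}$$

Here $\|\Gamma\|$ bounds the derivatives through order $M+1$ within $Ca_n$ of the origin, and $a_n^{M+1}\le1/n$. Moreover, $\sigma$ annihilates every bounded function of $f$ alone, because the measure on $c'$ has total mass zero.

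*Nonnegative measures.* Let a pair $(f,\tilde g)$ act on a state by

$$(F,V)\mapsto\{Ff,\ V+\tilde g\Lambda(V)\}.$$

A finite sequence of pairs, applied in order to $(1,\mathbf 1)$, determines a state. Let $\pi_1$ and $\pi_0$ be the images of the following measures on sequences:

$$\sum_{l=0}^{N_0}|\sigma|^{\otimes l}\qquad\text{and}\qquad\sum_{l=0}^{N_0}|\sigma|^{\otimes l}+\sum_{l=0}^{N_0-1}|\sigma|^{\otimes l}\otimes\sigma .$$

Both are nonnegative, since $|\sigma|+\sigma\ge0$.

Each $F$ is a product of at most $MN_0$ elementary factors. Property (i) therefore holds if $(c_0,\dots,c_N)$ is kept close enough to $(1,0,\dots,0)$. Property (ii) follows because $\sigma$ annihilates functions of $f$.

By (ii), the two normalizing constants in (iii) agree. They are at least one, which is the contribution of the empty sequence. Apply (A.7) to the final factor $\sigma$, with

$$\Gamma(g_1,\dots,g_N)=G\big[\,(t_i^T[V(\zeta_i)+g_i\Lambda\{V(\zeta_i)\}])_{i\le N}\big].$$

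Sequences of length $N_0$ receive no correction, but their mass is at most $n^{-\kappa N_0}\le1/n$. Hence

$$E_0G(X^0)=E_1G\big[(X_i^0+\varepsilon u_iH_i\Lambda\{V(\zeta_i)\})_{i\le N}\big]+O(\|G\|/n).$$

The mean value theorem now gives (iii). ∎

**Proof of Theorem 2.** Given a state $(F_B,V_B)$ for each patch, set

$$F=\prod_BF_B,\qquad w=\sum_B\chi_BV_B,$$

and let the covariates have density $F/\int F\,dQ$ with respect to $Q$. We have $\|w-\mathbf 1\|_s\lesssim a_nh^{-s}\to0$. For small $\iota$, the design density lies in $[1/2,2]$ and has $\alpha$-norm in $t$ close to one. Under either value of $\theta$, the resulting distribution therefore belongs to $\mathcal P$ for large $n$.

Under hypothesis $r\in\{0,1\}$, use the prior proportional to $(\int F\,dQ)^n\prod_Bd\pi_{r,B}$. The first factor cancels the normalization of the design density. The joint density of the design is thus proportional to

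$$\prod_B\int\prod_{i:z_i\in B}F_B(\xi_i)\,d\pi_{r,B}.$$

By Lemma 4(ii), this is the same under both hypotheses. Given the design, the patch states are independent and have the laws in Lemma 4(iii).

Join two observations if they share a patch, and call the connected components clusters. Given the design, the responses in different clusters are independent. Conditioning on $F$ and counting trees on $N_0+1$ observations shows that a cluster of size greater than $N_0$ exists with probability $O\{n(nh^d)^{N_0}\}=o(1)$. We exclude this event.

Since $\Lambda$ is affine, the linear predictor under hypothesis $r$ is $m_i=\sum_B\chi_B(z_i)X^r_{B,i}$. It is within $o(1)$ of $t_i^T\mathbf 1$. For one cluster and fixed responses, consider the likelihood ratio

$$G=\prod_i\frac{p(y_i\mid m_i)}{p(y_i\mid t_i^T\mathbf 1)}.$$

Fix a small $c>0$. For large $n$, the ratio $G$ is at least $C^{-1}\exp(-c\sum|y_i|)$, and its derivatives through order $M+1$ are at most $C\exp(c\sum|y_i|)$. By Condition 1, $\exp(3c|y_i|)$ has bounded expectation under $p(\cdot\mid t_i^T\mathbf 1)$.

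The cluster meets at most $2^dN_0$ patches. Change them from hypothesis 0 to hypothesis 1 one at a time, applying Lemma 4(iii) with the others held fixed. Let $G_0$ and $G_1$ be the two mixture likelihood ratios. Integrating $(G_0-G_1)^2/G_1$ against $\prod_ip(y_i\mid t_i^T\mathbf 1)$ bounds the squared Hellinger distance for the cluster by

$$C\Big(\varepsilon^2\sum_{B,i}1\{H_{B,i}\ne1\}+n^{-2}\Big).$$

Squared Hellinger distance is subadditive over independent clusters. By Lemma 3, the expected number of pairs $(B,i)$ with $H_{B,i}\ne1$, over patches containing at most $N_0$ points, is at most

$$Ch^{-d}\sum_{N=1}^{N_0}(nh^d)^Nb^{\nu(1-\kappa)}\lesssim nb^{\nu(1-\kappa)}.$$

By (5), $nb^\nu=n^{2\rho}$, and so $b^{-\nu\kappa}\le n^\kappa$. Off the excluded event, the expected conditional squared Hellinger distance is therefore

$$O(\varepsilon^2n^{2\rho+\kappa}+n^{-1})=O(n^{-3\kappa}+n^{-1}).$$

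The total variation distance between the two mixtures tends to zero. The chosen coordinate of $\theta$ differs by $\varepsilon$ between them. Every estimator thus has error at least $\varepsilon/2$, with probability at least $1/2-o(1)$, under some member of $\mathcal P$. Since $\kappa$ was arbitrary, the theorem follows. ∎

**Proof of Theorem 3.** If $s<d/2$, every $\rho_j$ is less than $1/2$, and $\rho_j$ is a decreasing function of $\nu_j$. All assertions follow from Theorems 1 and 2 once we check that $\nu_1=\min_j\nu_j$ for $k\le6$.

Since $d/s>2$, it suffices to show that

$$\frac{k}{\gamma_1}-\frac{k-j+1}{\gamma_j}\le2(j-1).$$

The left side is nondecreasing in $k$, so take $k=6$. For $j=2$ and $j=3$ it equals, respectively,

$$\frac{1+7\alpha}{(1+\alpha)(1+2\alpha)}\le2,\qquad\frac{8+14\alpha}{(1+\alpha)(2+3\alpha)}\le4.$$

For $j\ge4$ it is at most $6\le2(j-1)$. ∎

## REFERENCES

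Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chen, S. and Khan, S. (2003). Rates of convergence for estimating regression coefficients in heteroskedastic discrete response models. *Journal of Econometrics*, 117, 245–278.

Chen, X., Gao, W. Y. and Wen, L. (2025). ReLU-based and DNN-based generalized maximum score estimators. arXiv:2511.19121.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *Journal of the Royal Statistical Society, Series B*, 55, 757–796.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, 60, 505–531.

Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory*, 9, 1–18.

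Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18, 191–219.

Manski, C. F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. *Journal of Econometrics*, 27, 313–333.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wang, L., Brown, L. D. and Cai, T. T. (2011). A difference based approach to the semiparametric partial linear model. *Electronic Journal of Statistics*, 5, 619–641.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika*, 83, 1–13.

Xie, M., Simpson, D. G. and Carroll, R. J. (2008). Semiparametric analysis of heterogeneous data using varying-scale generalized linear models. *Journal of the American Statistical Association*, 103, 650–660.
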